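# The Posterior distribution of the Likelihood Ratio as a sharp p-value for composite vs composite hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempster's Posterior distribution of the Likelihood Ratio (PLR) agrees with a frequentist p-value when a simple hypothesis is tested in an invariant model. Smith and Ferrari, who proved this, also extended the PLR to two composite hypotheses, but obtained no reconciliation there. Their first extension, like Aitkin's, draws independently from the two posteriors, a practice criticized for lacking a foundation. We show that it has an exact frequentist meaning. For two linear hypotheses on a Gaussian mean, and at every level up to 0.18, one minus the PLR is the p-value of the generalized likelihood ratio, maximized over the null parameter and over the relative position of the hypotheses. This rests on a sharp counterpart of Wilks' theorem for models that need not be nested: the null tail of the likelihood ratio statistic is at most that of $\chi^2_{d_1}-\chi^2_{d_0}$, with equality for orthogonal models.

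We extend the result in two directions. In linear regression with unknown variance, drawing the shared parameters only once gives a test that is valid in finite samples for every design, and exact precisely when the two projections commute. For any two smooth submodels of a regular model, with an alternative of dimension at least two, the PLR test is asymptotically valid uniformly over compact sets of null parameters. We also give an exact reconciliation for products of arbitrary group models.

## 1. Introduction

### 1.1 Classical tests between two composite hypotheses

A dataset $x$ has density $p(x|\theta)$, and one must choose between
$$H_0:\theta\in\Theta_0,\qquad H_1:\theta\in\Theta_1,$$
where $\Theta_0$ and $\Theta_1$ have dimensions $d_0$ and $d_1$. The usual frequentist statistic and its p-value are
$$T(x)=2\log\frac{\sup_{\Theta_1}p(x|\theta)}{\sup_{\Theta_0}p(x|\theta)},\qquad \sup_{\theta\in\Theta_0}\Pr\nolimits_\theta\big(T(X)\ge T(x)\big).$$
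For nested regular models, Wilks (1938) calibrates $T$ from the dimensions alone. Otherwise the calibration depends on how the models are placed. For separate families $T$ is asymptotically normal after standardization (Cox, 1961). At a common point of overlapping families it tends to a weighted sum of chi-squares (Vuong, 1989). Near such a point, its law also involves noncentrality parameters that cannot be estimated consistently.

Several procedures get around this difficulty by changing the statistic. Examples are the exact regression test of Fisher and McAleer (1981) and the split likelihood ratio of Wasserman et al. (2020). Shi (2015) and Schennach and Wilhelm (2017) obtain uniform asymptotic validity, also with modified statistics, for Vuong's different null hypothesis that two possibly wrong models fit equally well.

The Bayes Factor applies to any pair of hypotheses. However, it is generally undefined for improper priors, and it is exposed to Lindley's paradox for diffuse ones.

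### 1.2 The composite PLR

For a simple null, Dempster (1974) proposed to report the posterior probability that the likelihood ratio lies below a threshold $\zeta$. Given priors $\Pi_0$ and $\Pi_1$ on two composite hypotheses, Smith and Ferrari (2014) define
$$\mathrm{PLR}_{01}(x,\zeta)=\big(\Pi_0(\cdot|x)\otimes\Pi_1(\cdot|x)\big)\big\{(\theta_0,\theta_1):p(x|\theta_0)<\zeta\,p(x|\theta_1)\big\}.$$
Values near one speak against $H_0$. The same comparison is used by Aitkin et al. (2009) and Aitkin (2010). It requires only proper posteriors and one posterior sample from each model.

Gelman et al. (2013) object that the product of the two posteriors is not the posterior of the model choice problem. The procedure therefore inherits no Bayesian guarantee and needs a justification of its own.

### 1.3 Problems addressed here

We ask whether $1-\mathrm{PLR}_{01}(x,1)$ is a p-value. Section 2 answers this in finite samples, first in an invariant frame and then for Gaussian hypotheses in arbitrary position. The latter result, Theorem 2, is the main one. Section 3 treats an unknown variance and general regular models, and Section 4 concludes. Proofs are in the appendices.

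## 2. Equivalence between the composite PLR and a frequentist p-value

### 2.1 Previous reconciliations

Dempster's identity concerns a normal mean. Aitkin (1997) and Aitkin et al. (2005) add nuisance parameters in nested models, using a single draw from the larger model. Smith and Ferrari (2014) prove the identity for a simple null in a group model with the right Haar prior, a frame related to that of Stein (1965). For composite hypotheses, the reconciliations of Casella and Berger (1987) and Dass and Berger (2003) concern the posterior probability of $H_0$.

Aitkin et al. (2009) and Gelman et al. (2013) observe that, under the product of posteriors, the difference of deviances is asymptotically a shifted difference of independent chi-squares. This is a statement about a posterior law. The sampling law of $T$ is in general different, and to our knowledge the inequality between them proved below is new.

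### 2.2 New reconciliation results

We begin with a case in which the product measure is exactly right. For $i=0,1$, let $\mathcal G_i$ be a locally compact second countable group with identity $e$ and left Haar measure $H_i^l$. The data consist of two independent parts $x_i=(g_i,a_i)$, with $g_i\in\mathcal G_i$. The part $x_i$ has a positive density $f_i(u_i^{-1}g_i,a_i)$ with respect to a product measure $H_i^l\otimes\nu_i$, where $u_i\in\mathcal G_i$ is unknown. Thus $a=(a_0,a_1)$ is ancillary. We assume that each $f_i(\cdot,a_i)$ is integrable.

**Theorem 1.** *Let $\Theta_0=\mathcal G_0\times\{e\}$ and $\Theta_1=\{e\}\times\mathcal G_1$ carry right Haar priors, and put $S(x)=f_0(x_0)/f_1(x_1)$. For every $\zeta>0$,*
$$1-\mathrm{PLR}_{01}(x,\zeta)=\max_{\theta\in\Theta_0}\Pr\nolimits_\theta\big(S(X)\ge\zeta S(x)\mid a\big),$$
$$\mathrm{PLR}_{01}(x,\zeta)=\max_{\theta\in\Theta_1}\Pr\nolimits_\theta\big(S(X)<\zeta S(x)\mid a\big).$$

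At $\zeta=1$, and in the absence of ties, the PLR thus gives the exact conditional p-values of both hypotheses. A trivial $\mathcal G_0$ with no ancillary gives back the setting of Smith and Ferrari.

In Theorem 1 the two models fit independent parts of the data. Competing models usually fit the same data, and their fits are then dependent. The next theorem shows that, for a Gaussian mean, independence is the least favourable case.

For independent chi-square variables and $d_1\ge1$, put
$$G(t)=\Pr(\chi^2_{d_1}-\chi^2_{d_0}\ge t),\qquad 
t_*=\begin{cases}d_1-d_0&\text{if }d_1\ge d_0,\\ \min(0,\,d_1-d_0+2)&\text{if }d_1<d_0,\end{cases}$$
and define $q_\alpha$ by $G(q_\alpha)=\alpha$.

Let $X\sim N(\theta,I_N)$, and let $\Theta_0,\Theta_1$ be affine subspaces with flat priors. Under the $i$th posterior, $|x-\theta_i|^2$ is distributed as $\operatorname{dist}(x,\Theta_i)^2+\chi^2_{d_i}$. Hence
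$$T(x)=\operatorname{dist}(x,\Theta_0)^2-\operatorname{dist}(x,\Theta_1)^2,\qquad 1-\mathrm{PLR}_{01}(x,\zeta)=G\big(T(x)+2\log\zeta\big).\tag{1}$$

**Theorem 2.** *Assume that $d_1\ge2$, or that $d_1=1$ and $\Theta_0\cap\Theta_1\ne\emptyset$. Then*
$$\Pr\nolimits_\theta\big(T(X)\ge t\big)\le G(t)\qquad\text{for all }\theta\in\Theta_0\text{ and }t>t_*.\tag{2}$$
*Moreover $G(t_*)>0.18$ in all dimensions. Equality holds in (2) when the subspaces are orthogonal and $\theta$ lies in both.*

**Corollary 1.** *Under these assumptions, for $0<\alpha\le0.18$ and $0<\zeta\le1$,*
$$\sup_{\theta\in\Theta_0}\Pr\nolimits_\theta\big(\mathrm{PLR}_{01}(X,\zeta)\ge1-\alpha\big)\le G(q_\alpha-2\log\zeta)\le\alpha.\tag{3}$$
*Whenever $1-\mathrm{PLR}_{01}(x,1)\le0.18$, this number is the largest p-value that the observed value of $T$ can have, among all pairs of subspaces of dimensions $d_0,d_1$ allowed by Theorem 2, in any ambient dimension.*

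This follows from (1) and (2), because $q_\alpha>t_*$. Exchanging the hypotheses, when they satisfy the exchanged assumption, bounds the probability of wrongly rejecting $H_1$.

No better calibration of $T$ can be based on the dimensions alone. Indeed, let $\psi$ be nonincreasing, with $\psi(T)$ a valid p-value for every such pair. The orthogonal pair gives $G(t)\le\Pr(\psi(T)\le\psi(t))\le\psi(t)$.

### 2.3 Examples and limits

**Two models with two parameters.** If $d_0=d_1=2$, then $G(t)=\frac12e^{-t/2}$ for $t\ge0$. Under $H_0$, the maximized likelihood of $H_1$ exceeds that of $H_0$ by a factor $\lambda>1$ with probability at most $1/(2\lambda)$. A factor of ten is therefore always significant at 5%. Aitkin et al. (2009) ask for a likelihood ratio above 9 with posterior probability at least 0.9. By (3), the worst-case error of that rule is here exactly $1/90$.

**The condition on $d_1$ is needed.** Take $d_1=1$ and subspaces with orthogonal directions at distance $\delta$. At the null point nearest to $\Theta_1$,
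$$T=D+2\delta Z-\delta^2,\qquad D=\chi^2_1-\chi^2_{d_0},$$
where $Z$ is an independent standard normal variable, whose tail we denote by $\bar\Phi$. For $\delta=\sqrt t$, Fatou's lemma gives
$$\liminf_{t\to\infty}\frac{\Pr(T\ge t)}{\bar\Phi(\sqrt t)}
=\liminf_{t\to\infty}\mathsf E\,\frac{\bar\Phi\big(\sqrt t-D/(2\sqrt t)\big)}{\bar\Phi(\sqrt t)}\ge\mathsf E\,e^{D/2}=\infty .$$
Since $G(t)\le2\bar\Phi(\sqrt t)$, inequality (2) fails by an unbounded factor.

**Some restriction on the level is needed.** For nested hypotheses with $d_0\ge1$ we have $T\ge0$. Then $1-\mathrm{PLR}_{01}(X,1)\le G(0)<1$ with probability one.

### 2.4 Connection to other Gaussian inequalities

The difficulty in Theorem 2 is that, for given subspaces, the worst null point need not lie in their intersection. For two nearly parallel lines, $T$ is nearly zero at the intersection. At a null point at distance $\delta$ from the other line, it is nearly $2\delta Z-\delta^2$, the law behind Royall's (2000) probability of misleading evidence. Angles and noncentralities must therefore be controlled together, which the following lemma does. We write $\le_{\rm st}$ for stochastic order.

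**Lemma 1.** *Let $(A,B)$ be standard bivariate normal with correlation $\sqrt{1-s^2}$, where $0<s<1$, and let $\delta\in\mathbb R$. There is a variable $V\ge0$, independent of a standard normal $Z$, such that*
$$\Lambda:=\tfrac12\{A^2-(B-\delta)^2\}\le_{\rm st}\sqrt V\,Z\qquad\text{and}\qquad V\le_{\rm st}\chi^2_1 .$$
*The law of $V$ is not $\chi_1^2$. It is weakly continuous in $\delta$ and tends to the point mass at zero as $|\delta|\to\infty$.*

Comparing mixing variances is stronger than comparing peakedness in the sense of Birnbaum (1948). We need the stronger comparison because a skewed variable is added when $d_1>d_0$. The restriction on the level is reminiscent of Székely and Bakirov (2003), who determine the extremal tails of nonnegative quadratic forms in centred Gaussian variables. Our form is indefinite and noncentral.

## 3. Unknown variance and regular models

### 3.1 Linear regression with shared parameters

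Let $X\sim N(\mu,\sigma^2I_n)$ with $\sigma$ unknown, and let $H_i$ state that $\mu\in L_i$, for distinct linear subspaces $L_0,L_1$. Put
$$e_i=\dim L_i-\dim(L_0\cap L_1),\qquad r=n-\dim(L_0+L_1).$$
We use the following joint measure, in which whatever is common to the models is drawn once.

1. Draw $\sigma$ from its posterior in the model $\mu\in L_0+L_1$, with prior $d\mu\,d\sigma/\sigma$.
2. Given $\sigma$, draw $\mu_0$ and $\mu_1$ from their flat-prior posteriors, with the same component in $L_0\cap L_1$ and independent components orthogonal to it.

Let $\mathrm{PLR}_{\rm sh}(x)$ be the resulting probability that $p(x|\mu_0,\sigma)<p(x|\mu_1,\sigma)$. Write $\mathrm{RSS}_0$, $\mathrm{RSS}_1$ and $\mathrm{RSS}>0$ for the residual sums of squares of $L_0$, $L_1$ and $L_0+L_1$, and set
$$F(x)=\frac{\mathrm{RSS}_0-\mathrm{RSS}_1}{\mathrm{RSS}},\qquad p_{\rm val}(x)=\sup_{\mu\in L_0,\ \sigma>0}\Pr\nolimits_{\mu,\sigma}\big(F(X)\ge F(x)\big).$$

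**Theorem 3.** *Assume that $r\ge3$.*

1. *If the orthogonal projections on $L_0$ and $L_1$ commute, then $p_{\rm val}(x)=1-\mathrm{PLR}_{\rm sh}(x)$ for every $x$.*
2. *Otherwise, $p_{\rm val}(x)<1-\mathrm{PLR}_{\rm sh}(x)$ whenever $1-\mathrm{PLR}_{\rm sh}(x)\le0.18$.*

*In both cases, rejecting $H_0$ when $\mathrm{PLR}_{\rm sh}(x)\ge1-\alpha$ has size at most $\alpha$, for every $\alpha\le0.18$.*

The commuting case includes nested models, where one recovers the usual $F$ test. It also includes any two models made of terms of a balanced factorial design.

### 3.2 Regular models

Let $p_n(x|\theta)$ be a sequence of models on an open set $\Theta\subset\mathbb R^N$. Let $\Theta_0,\Theta_1$ be relatively closed, embedded $C^1$ submanifolds of $\Theta$ without boundary. They may be nested, disjoint, crossing or tangent. Each prior has a positive continuous density with respect to surface measure and satisfies $\Pi_i\{|\theta|\le R\}\le C(1+R)^C$ for some $C$. Improper priors are thus allowed.

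Fix a compact $K\subset\Theta_0$. For a convergent sequence $\theta_n$ in $K$, put
$$\ell_n(h)=\log p_n(X|\theta_n+h/\sqrt n)-\log p_n(X|\theta_n).$$
We assume the following under $\Pr_{\theta_n}$, for every such sequence.

* **(R1)** There are a positive definite matrix $\mathcal I$ and vectors $\Delta_n\Rightarrow N(0,\mathcal I)$ such that $\ell_n(h)-h^\top\Delta_n+\frac12h^\top \mathcal Ih\to0$ in probability, uniformly on bounded sets.
* **(R2)** For some $c>0$, $\ \lim_{R\to\infty}\limsup_n\Pr\big(\ell_n(h)>-c|h|\text{ for some }|h|\ge R\big)=0$.

These are the usual local normality and concentration conditions. If $\Theta$ is convex and $\ell_n$ is concave, (R1) implies (R2): for large $R$, with high probability $\ell_n\le-R$ on the sphere $|h|=R$, and concavity gives $\ell_n(h)\le-|h|$ outside it. In particular, Taylor's formula and the central limit theorem give both conditions for samples from a minimal regular exponential family in its natural parametrization.

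**Theorem 4.** *If $d_1\ge2$, then for $0<\alpha\le0.18$ and $0<\zeta\le1$,*
$$\limsup_{n\to\infty}\ \sup_{\theta\in K}\Pr\nolimits_\theta\big(\mathrm{PLR}_{01}(X,\zeta)\ge1-\alpha\big)\le G(q_\alpha-2\log\zeta),$$
$$\limsup_{n\to\infty}\ \sup_{\theta\in K}\Pr\nolimits_\theta\big(T(X)\ge q_\alpha\big)\le\alpha .$$
*Both are equalities if the hypotheses meet at a point of $K$ with $\mathcal I$-orthogonal tangent spaces.*

*Along a sequence $\theta_n$ converging in $\Theta_1$ and satisfying (R1) and (R2), the power of the PLR test tends to one as soon as $\sqrt n\operatorname{dist}(\theta_n,\Theta_0)\to\infty$.*

**Remark.** Smith and Ferrari's second extension, $\mathrm{PLR}_1$, draws $\theta_0$ from a proper prior instead of the posterior. If $d_0\ge1$, it tends to one in probability at every point of $K\cap\Theta_1$ (Appendix 6). It therefore has no such guarantee.

### 3.3 Example: comparing two gamma samples

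Smith and Ferrari look for a change in precipitation by testing whether two gamma samples share their shape and rate. With equal sample sizes and fixed proper priors having positive continuous densities, Theorem 4 applies with $(d_0,d_1)=(2,4)$. Here
$$G(t)=\tfrac14(3+t)e^{-t/2}\quad(t\ge0),\qquad q_{0.05}\approx8.02 .$$
The models are nested, so $T\Rightarrow\chi^2_2$ under $H_0$. Rejecting when $\mathrm{PLR}_{01}(x,1)\ge0.95$ therefore has asymptotic size $e^{-q_{0.05}/2}\approx0.018$. The test is conservative because the two common parameters are drawn twice.

## 4. Concluding discussion

Drawing independently from two posteriors amounts to calibrating the likelihood ratio as if the models were orthogonal. Theorem 2 shows that this is the worst case at the usual levels. The composite PLR is consequently a valid test, and it is the best calibration of $T$ that uses only the dimensions. This supplies a frequentist justification; the objection of Gelman et al. (2013) about Bayesian coherence is a separate matter.

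We do not claim that 0.18 is the best constant. Our results require the null model to be correct, and they do not cover boundary or singular points, such as those of finite mixtures.

## Appendix 1: Proof of Theorem 1

We combine the change of variables of Smith and Ferrari with a level set argument going back to Pitman (1939). Fix $a$ and omit it from the notation. Let $E_0,E_1$ be independent, with densities proportional to $f_0,f_1$ with respect to the left Haar measures.

The map $u\mapsto u^{-1}g_i$ sends right Haar measure to a multiple of left Haar measure. So, under the product of posteriors, $(u_0^{-1}g_0,u_1^{-1}g_1)$ has the law of $(E_0,E_1)$. The event defining the PLR becomes $f_0(E_0)f_1(g_1)<\zeta f_0(g_0)f_1(E_1)$, and therefore
$$\mathrm{PLR}_{01}(x,\zeta)=\Pr\nolimits_{(e,e)}\big(S(X)<\zeta S(x)\mid a\big).$$

For $c>0$, the set $C=\{f_0\ge c\}$ has finite left Haar measure, equal to that of $u^{-1}C$. Since $f_0\ge c$ on $C$ and $f_0<c$ elsewhere, $\int_{u^{-1}C}f_0\le\int_Cf_0$. Thus $f_0(uE_0)\le_{\rm st}f_0(E_0)$. By independence, $S(X)$ is stochastically largest over $\Theta_0$ at $(e,e)$. The same argument for $f_1$ shows that it is stochastically smallest over $\Theta_1$ at $(e,e)$. ∎

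## Appendix 2: Proof of Lemma 1

By symmetry take $\delta\ge0$. The variables $\delta+A-B$ and $\delta-A-B$ are independent, with variances $2\mp2\sqrt{1-s^2}$. Dividing each by its standard deviation gives
$$\Lambda=sY,\qquad Y=-\xi\eta,$$
where $\xi\sim N(\mu,1)$ and $\eta\sim N(\nu,1)$ are independent and $\mu,\nu\ge0$. With $\rho=\delta/s$, we have
$$\mu^2+\nu^2=\rho^2,\qquad 2\mu\nu=s\rho^2 .$$
If $\delta=0$, take $V=s^2\xi^2$. In Steps 1 to 4 assume $\delta>0$.

Let $\varphi$ be the standard normal density. We use the Laplace transform of a Brownian hitting time:
$$e^{-zr}=\int_0^\infty e^{-z^2v/2}k_r(v)\,dv,\qquad k_r(v)=rv^{-3/2}\varphi(r/\sqrt v)=\partial_v\,2\bar\Phi(r/\sqrt v),\tag{4}$$
valid for $r>0$ and $|\arg z|<\pi/4$.

**Step 1: the right tail of $Y$ is that of a normal scale mixture.** At $r>0$, the density of $Y$ is
$$\int_0^\infty\big[\varphi(u-\mu)\varphi(r/u+\nu)+\varphi(u-\nu)\varphi(r/u+\mu)\big]\frac{du}u .$$
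We have $\varphi(r/u+\nu)=\varphi(\nu)e^{-r^2/(2u^2)}e^{-\nu r/u}$. By (4), this is a positive mixture of centred Gaussian functions of $r$, and the same holds with $\mu$ in place of $\nu$.

The density on $r>0$ is therefore a mixture of $N(0,v)$ densities, with mixing mass $2\Pr(Y>0)$. Given $|\xi|$ and $|\eta|$, the two signs are independent and each is more likely positive than negative. Hence
$$\Pr(Y<-r)\ge\Pr(Y>r)\quad(r\ge0),\qquad 2\Pr(Y>0)<1 .$$
Put the missing mixing mass at zero, and let $U$ have the resulting law. The symmetric variable $\sqrt U Z$ has the same tail as $Y$ on $[0,\infty)$, so the last display gives $Y\le_{\rm st}\sqrt UZ$. Set $V=s^2U$. We must prove that
$$\Pr(U>\kappa^2)\le2\bar\Phi(s\kappa)\qquad(\kappa>0).\tag{5}$$

**Step 2: a contour integral for the law of $U$.** For $|\operatorname{Re}z|<1$, Gaussian integration gives
$$M(z)=\mathsf Ee^{zY}=\frac1{\sqrt{1-z^2}}\exp\Big\{-\frac{\rho^2}2\,\frac{z(s-z)}{1-z^2}\Big\}.$$
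This function extends holomorphically to the upper half-plane and is $O(1/|z|)$ at infinity. Take $0<\varepsilon<1$. Apply Laplace inversion on $\operatorname{Re}z=\varepsilon$, and rotate the upper half of that line to the ray $\mathcal C=\varepsilon+e^{i\pi/8}[0,\infty)$. This yields
$$\Pr(Y>r)=\frac1\pi\operatorname{Im}\int_{\mathcal C}M(z)e^{-zr}\frac{dz}z\qquad(r>0).$$
By Step 1, the left side equals $\frac12\int_0^\infty\Pr(U>v)k_r(v)\,dv$. Insert (4) on the right. Fubini's theorem applies because $M(z)/z$ is integrable on $\mathcal C$ and $|e^{-z^2v/2}|\le1$ there. Uniqueness of Laplace transforms in the variable $1/v$, together with right continuity, gives
$$\Pr(U>\kappa^2)=\frac2\pi\operatorname{Im}\int_{\mathcal C}\frac{e^{-H(z)/2}\,dz}{z\sqrt{1-z^2}},\qquad H(z)=\kappa^2z^2+\rho^2\frac{z(s-z)}{1-z^2}.\tag{6}$$

**Step 3: a path of steepest descent.** With $\beta_\pm=\rho^2(1\pm s)/2$,
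$$H(z)=\kappa^2z^2+\rho^2-\frac{\beta_-}{1-z}-\frac{\beta_+}{1+z}.$$
For $z=u+iy$ it follows that
$$\operatorname{Im}H(z)=\frac{y\,\{J(u,y)-\beta_-\}}{|1-z|^2},\qquad J(u,y)=2\kappa^2u|1-z|^2+\beta_+\frac{|1-z|^2}{|1+z|^2}.$$
For fixed $u>0$, $J$ increases strictly to infinity in $y\ge0$. Let $y(u)$ solve $J(u,y)=\beta_-$ when $J(u,0)<\beta_-$, and put $y(u)=0$ otherwise.

The path $z(u)=u+iy(u)$ is continuous and semialgebraic. It is thus locally rectifiable, and differentiable except at finitely many points. It lies on the real axis for small $u$, because $\beta_+>\beta_-$, and also for large $u$. It avoids the singularity at 1, because $J(1,0)=0<\beta_-$.

The function $H$ is real on this path and has positive imaginary part above it. Hence $\operatorname{Re}H'\ge0$ on the path. Put $h(u)=H(z(u))$. Where the path is differentiable, $H'=h'/z'$ and $\operatorname{Re}z'=1$, so $\operatorname{Re}H'=h'/|z'|^2$. Thus $h$ is nondecreasing. It is positive, since $H(0)=0$ and $H'(0)=s\rho^2>0$, and it tends to infinity.

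Choose $\varepsilon$ in the initial real segment and deform $\mathcal C$ to this path, using upper boundary values on $(1,\infty)$. The connecting arc at infinity contributes nothing, as the integrand is $O(|z|^{-2})$ for $0\le\arg z\le\pi/8$. Write
$$1/z=\cos(a+ib),\qquad 0\le a<\pi/2,\quad b\ge0 .$$
Then $dz/(z\sqrt{1-z^2})=i\,d(a+ib)$, and $a=0$ exactly when $z\in(0,1]$. Since $h$ is real, (6) and an integration by parts give
$$\Pr(U>\kappa^2)=\frac2\pi\int e^{-h/2}\,da=\frac2\pi\int a\;d\big(-e^{-h/2}\big).\tag{7}$$

**Step 4: an inequality along the path.** We claim that
$$a>0\quad\Longrightarrow\quad \cos a\ge s\kappa/\sqrt h.\tag{8}$$
If $z>1$ is real, then $\cos a=1/z$ and $h\ge\kappa^2z^2$, which proves (8).

If $z$ is not real, put
$$c=1/z,\quad p=\cos a,\quad q=\cosh b,\quad R=|c|^2=p^2+q^2-1,\quad \lambda=\frac{\kappa}{R\sqrt h}.$$
The equation $H(z)=h$ becomes
$$\frac{\rho^2}h(sc-1)=c^2+\lambda^2\bar c^{\,2}-1-\lambda^2R^2 .$$
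Since $\operatorname{Re}c=pq$, we have $c^2=2pq\,c-R$ and $\bar c^{\,2}=4p^2q^2-2pq\,c-R$. The numbers $1$ and $c$ are linearly independent over $\mathbb R$, so comparing coefficients gives
$$\frac{s\rho^2}h=2pq(1-\lambda^2),\qquad \frac{\rho^2}h=(p^2+q^2)(1-\lambda^2)+\lambda^2(q^2-p^2)^2 .$$
In particular $\lambda<1$. The required inequality is $s\lambda R\le p$. Multiplying it by $\rho^2/(hp)$ shows that it is equivalent to $f(p^2)\ge0$, where
$$f(P)=(1-\lambda^2)\big\{P+q^2-2q\lambda(P+q^2-1)\big\}+\lambda^2(q^2-P)^2 .$$
If $2q\lambda\le1$, the expression in braces is at least 1 at $P=p^2$. If $2q\lambda>1$, then $f$ decreases on $[0,1]$, because $q\ge1$. In that case
$$f(p^2)\ge f(1)=(1-q\lambda)^2(1+q^2+2q\lambda)\ge0 .$$
This proves (8).

**Step 5: conclusion.** Put $w=s\kappa$. By (7), (8) and the monotonicity of $h$,
$$\Pr(U>\kappa^2)\le\int_{w^2}^\infty\frac2\pi\arccos\Big(\frac w{\sqrt h}\Big)\,\frac12e^{-h/2}\,dh=2\bar\Phi(w).$$
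The last equality expresses $\Pr(|Z_1|>w)$ in polar coordinates, for a standard normal pair $(Z_1,Z_2)$. This is (5).

The law of $V$ is $s^2\chi_1^2$ when $\delta=0$ and has an atom otherwise, so it is never $\chi^2_1$. For every $\delta$, $\sqrt VZ$ is the symmetric variable with the same right tail as $\Lambda$. Its law is therefore continuous in $\delta$ and tends to the point mass at zero as $|\delta|\to\infty$. Its characteristic function is $\mathsf Ee^{-t^2V/2}$, so the same holds for $V$. ∎

## Appendix 3: Two lemmas on gamma and beta variables

From now on, distinct variables in a sum are independent, and $\Gamma_a$ is gamma with shape $a$ and unit scale. Call a variable $Y$ *left-leaning* if $v\mapsto\Pr(Y+\sqrt vZ>0)$ is nondecreasing on $[0,\infty)$. Every nonpositive variable is left-leaning. Multiplication by an independent positive variable preserves the property.

For a beta variable $B_{a,b}$ with $b>1$, put
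$$x_{a,b}=\frac a{a+b}\ \text{ if }a\le b,\qquad x_{a,b}=\frac{a-1}{a+b-2}\ \text{ if }a>b .$$
This is the larger of its mean and its mode.

**Lemma 2.** *The following variables are left-leaning:*

1. *$\Gamma_a-x$, for $x\ge a$;*
2. *$x-\Gamma_a$, for $x\le\max(0,a-1)$;*
3. *$B_{a,b}-x$, for $b>1$ and $x_{a,b}\le x<1$.*

*Proof.* If $Y$ has density $f$, then
$$\partial_v\Pr(Y+\sqrt vZ>0)=-\frac1{2v^{3/2}}\int_0^\infty y\,\varphi(y/\sqrt v)\{f(y)-f(-y)\}\,dy .$$
The integral is nonpositive if $f(y)\le f(-y)$ throughout. It is also nonpositive if $\mathsf EY\le0$ and $f(y)-f(-y)$ changes sign once, from negative to positive, at some $y_0$. Indeed it is then at most $\varphi(y_0/\sqrt v)\,\mathsf EY$.

For the gamma density $g$ and $0<y<x$,
$$\tfrac12\log\frac{g(x+y)}{g(x-y)}=(a-1)\operatorname{artanh}(y/x)-y .$$
If $x\ge a$, this is negative when $a\le1$, and convex with negative initial slope when $a>1$. Also $g(x-y)=0$ for $y>x$. The second criterion gives case 1. If $0<x\le a-1$, the expression is nonnegative, and the first criterion gives case 2. For $x\le0$, case 2 is immediate.

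For the beta density and $0<y<\min(x,1-x)$, the corresponding expression is
$$\sum_{j\text{ odd}}\frac{y^j}j\Big\{\frac{a-1}{x^j}-\frac{b-1}{(1-x)^j}\Big\}.$$
Its first coefficient is nonpositive, because $x$ is at least the mode. If $x\ge1/2$, all coefficients are nonpositive and the density vanishes at $x+y$ for $y>1-x$. The first criterion applies.

If $x<1/2$, the coefficients change sign at most once, from negative to positive, and hence so does the series. The density vanishes at $x-y$ for $y>x$, and $x$ is at least the mean. The second criterion applies. ∎

**Lemma 3.** *Let $a\ge1/2$ and $b\ge3/2$ be multiples of $1/2$. Then*
$$\Pr(\Gamma_a>a)>0.31,\qquad\Pr(\Gamma_b<b-1)>0.19,\qquad\Pr(B_{a,b}>x_{a,b})>0.19 .$$

Monotonicity results of this kind are known (Arab et al., 2021). We prove what is needed here.

*Proof.* Let $g_a$ be the gamma density, so that $\Pr(\Gamma_{a+1}>x)=\Pr(\Gamma_a>x)+g_{a+1}(x)$. Raising the shape by one changes the first two probabilities by
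$$g_{a+1}(a)-\int_a^{a+1}g_{a+1}\ge0\qquad\text{and}\qquad\int_{b-1}^bg_b-g_b(b)\ge0 .$$
The starting values are $0.317\ldots$ and $e^{-1}$ for $a=\frac12,1$. They are $0.198\ldots$ and $1-2/e$ for $b=\frac32,2$.

Let $f_{a,b}$ and $Q_{a,b}$ be the beta density and tail. The standard recurrences are
$$Q_{a,b}(x)=Q_{a,b+1}(x)+\frac{xf_{a,b+1}(x)}{a+b},\qquad Q_{a+1,b}(x)=Q_{a,b}(x)+\frac{x(1-x)f_{a,b}(x)}a .$$
If $a\le b$, put $u=x_{a,b}$ and $u'=x_{a,b+1}$. The function $xf_{a,b+1}(x)$ is largest at $u$, and $\log(u/u')\le1/(a+b)$. So $\int_{u'}^uf_{a,b+1}\le uf_{a,b+1}(u)/(a+b)$, which gives $Q_{a,b+1}(u')\le Q_{a,b}(u)$. Iterating and passing to the limit gives $Q_{a,b}(u)\ge\Pr(\Gamma_a>a)$.

If $a>b$, put $u=x_{a,b}$ and $u'=x_{a+1,b}$. Then $f_{a,b}$ decreases on $[u,u']$, and
$$u'-u=\frac{b-1}{(a+b-1)(a+b-2)}\ge\frac{u'(1-u')}a .$$
Hence $Q_{a+1,b}(u')\le Q_{a,b}(u)$. In the limit, $Q_{a,b}(u)\ge\Pr(\Gamma_b<b-1)$. ∎

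## Appendix 4: Proof of Theorem 2

Put $k=d_1-d_0$, $m=\min(d_0,d_1)$ and $Y_k=\operatorname{sign}(k)\Gamma_{|k|/2}$, with $Y_0=0$. Half the difference of two independent $\chi_1^2$ variables is distributed as a product of two standard normals. Therefore
$$\tfrac12(\chi^2_{d_1}-\chi^2_{d_0})\overset d=Y_k+\sqrt{\chi^2_m}\,Z.\tag{9}$$

**Decomposition.** Translate so that $\theta=0$. Then $\Theta_0=E_0$ and $\Theta_1=v+E_1$, for linear subspaces $E_i$ and a vector $v\perp E_1$. We use the principal angle decomposition (see Halmos, 1969). It writes $\mathbb R^N$ as the orthogonal sum of the four intersections in the table below and of $g$ planes. Each plane is invariant under both projections and meets $E_0,E_1$ in lines at an angle in $(0,\pi/2)$. The pieces contribute independently to $T/2$.

| Piece | Contribution to $T/2$ |
|---|---|
| $E_0\cap E_1$ | $0$ |
| $E_0^\perp\cap E_1$, of dimension $j_1$ | $\frac12\chi^2_{j_1}$ |
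| $E_0\cap E_1^\perp$, of dimension $j_0$ | minus half a noncentral $\chi^2_{j_0}$ |
| $E_0^\perp\cap E_1^\perp$ | $W\sim N(-\omega^2/2,\omega^2)$, with $\omega=\operatorname{dist}(\Theta_0,\Theta_1)$ |
| each plane | a variable $\Lambda$ as in Lemma 1, with $s$ the sine of the angle |

Here $j_1-j_0=k$ and $\min(j_0,j_1)+g=m-\dim(E_0\cap E_1)$. A noncentral chi-square is stochastically larger than the central one. Apply Lemma 1 to each plane, and (9) with $j_0,j_1$ in place of $d_0,d_1$. Adding the conditionally normal terms gives
$$T/2\le_{\rm st}Y_k+W+\sqrt V\,Z,\qquad V=\chi^2_{\min(j_0,j_1)}+V_1+\dots+V_g\le_{\rm st}\chi^2_m.\tag{10}$$

**Comparison.** By Lemma 2, $Y_k-\tau$ is left-leaning for every $\tau\ge t_*/2$. For $t\ge t_*$, the function
$$u\mapsto\Pr(Y_k+W+\sqrt uZ>t/2)=\Pr\big(Y_k+\sqrt{u+\omega^2}\,Z>(t+\omega^2)/2\big)$$
is therefore nondecreasing. By (9) and (10),
$$\Pr(T>t)\le\Pr\big(\tfrac12(\chi^2_{d_1}-\chi^2_{d_0})+W>t/2\big).$$
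If the subspaces meet, then $W=0$ and the right side is $G(t)$.

If $d_1\ge2$, write $\frac12(\chi^2_{d_1}-\chi^2_{d_0})=\Gamma_1+R$, with $\Gamma_1$ exponential and independent of $R$. Since $\mathsf Ee^W=1$, Jensen's inequality bounds the right side:
$$\mathsf E\min(1,e^{R+W-t/2})\le\mathsf E\min(1,e^{R-t/2})=G(t).$$
In both cases, taking left limits in $t$ gives (2). In the orthogonal case with $\theta\in\Theta_0\cap\Theta_1$, $T$ is exactly $\chi^2_{d_1}-\chi^2_{d_0}$.

**Range of levels.** By (9), $G(t_*)=\Pr(Y_k-t_*/2+\sqrt{\chi^2_m}Z>0)$, and this probability is nondecreasing in $m$.

* If $k\ge1$ or $k\le-3$, replace $m$ by 0 and apply Lemma 3.
* If $k=0$, then $G(t_*)=1/2$.
* If $k\in\{-1,-2\}$, replace $m=d_1$ by 1. This gives $G(t_*)\ge\Pr(\chi^2_1>\chi^2_3)=\frac12-\frac1\pi>0.18$. ∎

## Appendix 5: Proof of Theorem 3

Under the joint measure, $\mathrm{RSS}/\sigma^2\sim\chi^2_r$, and the shared component cancels from the likelihood ratio. Thus
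$$1-\mathrm{PLR}_{\rm sh}(x)=\widetilde G(F(x)),\qquad\widetilde G(c)=\Pr(\chi^2_{e_1}-\chi^2_{e_0}\ge c\chi^2_r).$$
For sampling probabilities we may take $\sigma=1$. Under $H_0$, $\mathrm{RSS}\sim\chi^2_r$ is independent of $T=\mathrm{RSS}_0-\mathrm{RSS}_1$, and $F(X)$ has no atoms. The decomposition of Appendix 4 applies with $W=0$ and $e_i=j_i+g$.

The projections commute exactly when $g=0$. Then $T$ is $\chi^2_{e_1}$ minus a noncentral $\chi^2_{e_0}$, which is stochastically largest at $\mu=0$. This proves part 1.

Now let $g\ge1$. Put $k=e_1-e_0$, $m=\min(e_0,e_1)\ge1$ and
$$\Psi_c(v)=\Pr(Y_k-c\,\Gamma_{r/2}+\sqrt vZ>0),$$
so that $\widetilde G(c)=\mathsf E\Psi_c(\chi^2_m)$. We find $c_*$ such that $\Psi_c$ is nondecreasing for $c\ge c_*$ and $\widetilde G(c_*)>0.18$.

* If $k\in\{0,-1,-2\}$, take $c_*=0$. For $c\ge0$ the variable $Y_k-c\Gamma_{r/2}$ is nonpositive, and $\widetilde G(0)>0.18$ by Appendix 4.
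* If $k\ge1$ and $c>0$, the variable $Y_k-c\Gamma_{r/2}$ is $B_{a,b}-c/(1+c)$ times an independent positive variable, with $(a,b)=(k/2,r/2)$. Choose $c_*$ so that $c_*/(1+c_*)=x_{a,b}$.
* If $k\le-3$ and $c<0$, it is $B_{a,b}-1/(1-c)$ times an independent positive variable, with $(a,b)=(r/2,|k|/2)$. Choose $c_*$ so that $1/(1-c_*)=x_{a,b}$. For $c\ge0$ the variable is nonpositive.

In the last two cases $b\ge3/2$. Lemma 2 gives the monotonicity, and Lemma 3 gives $\widetilde G(c_*)\ge\Psi_{c_*}(0)>0.19$.

Suppose that $\widetilde G(c)\le0.18$, so that $c>c_*$. The function $\Psi_c$ is continuous on $[0,\infty)$, analytic on $(0,\infty)$ and nondecreasing. It is not constant, since it tends to $1/2$ at infinity. It is therefore strictly increasing.

Single out one plane. Its angle is fixed by the design, and only its noncentrality $\delta$ depends on $\mu$. By (10),
$$\Pr\nolimits_\mu(F(X)\ge c)\le\mathsf E\,\Psi_c\big(V_1+\chi^2_{m-1}\big).$$
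By Lemma 1, the right side is continuous in $\delta\in[-\infty,\infty]$ and is everywhere strictly below $\mathsf E\Psi_c(\chi^2_m)$. Its maximum is therefore strictly below $\widetilde G(c)$. This proves part 2. Choosing $c$ with $\widetilde G(c)=\alpha$ gives the statement about size. ∎

## Appendix 6: Proof of Theorem 4

We localize as in Chernoff (1954), with a moving true parameter. It suffices to bound the rejection probabilities along an arbitrary sequence $\theta_n\in K$. Pass to a subsequence on which $\theta_n\to\theta_*$ and $\sqrt n\operatorname{dist}(\theta_n,\Theta_1)$ is either bounded or tends to infinity. After a linear change of coordinates, $\mathcal I$ is the identity and $\Delta_n\Rightarrow Z\sim N(0,I_N)$.

**A hypothesis within distance $O(n^{-1/2})$.** Suppose $\sqrt n\operatorname{dist}(\theta_n,\Theta_i)$ is bounded, as it always is for $i=0$. Then $\theta_*\in\Theta_i$, and near $\theta_*$ the manifold is a $C^1$ graph over its tangent space. Along a further subsequence, $\sqrt n(\Theta_i-\theta_n)$ converges on bounded sets, in the $C^1$ sense, to an affine subspace $A_i$ of dimension $d_i$. Also $0\in A_0$.

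Let $\lambda_{i,n}$ be the image of $n^{d_i/2}\Pi_i$ under $\theta\mapsto\sqrt n(\theta-\theta_n)$. It converges vaguely to a positive multiple of Lebesgue measure on $A_i$. Moreover,
$$\lambda_{i,n}\{|h|\le R\}\le C'(1+R)^{C'}$$
for all large $n$ and all $R$. For $R\le\varepsilon\sqrt n$, with $\varepsilon$ small, this follows from the graph representation. For larger $R$, it follows from the growth condition on the prior and from $n^{d_i/2}\le(R/\varepsilon)^{d_i}$.

Let $\psi$ be bounded and Lipschitz, and consider $\int\psi(\ell_n)e^{\ell_n}\,d\lambda_{i,n}$. By (R2) and the growth bound, the part with $|h|\ge R$ is negligible in probability as $n\to\infty$ and then $R\to\infty$. On bounded sets, (R1) and vague convergence apply, with limiting log-likelihood $\frac12|Z|^2-\frac12|Z-h|^2$.

Divide by the same integral with $\psi=1$. The posterior law of $\ell_n$, viewed as a random probability measure, then converges in distribution to the conditional law given $Z$ of
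$$\tfrac12|Z|^2-\tfrac12\operatorname{dist}(Z,A_i)^2-\tfrac12\chi^2_{d_i}.\tag{11}$$
The same truncation shows that the supremum of $\ell_n$ over the hypothesis converges to $\frac12|Z|^2-\frac12\operatorname{dist}(Z,A_i)^2$. These convergences hold jointly with $\Delta_n\Rightarrow Z$.

**Both hypotheses are close.** Put $T_\infty=\operatorname{dist}(Z,A_0)^2-\operatorname{dist}(Z,A_1)^2$. Since $\chi^2_{d_1}-\chi^2_{d_0}$ has no atoms, (11) gives
$$T(X)\Rightarrow T_\infty,\qquad1-\mathrm{PLR}_{01}(X,\zeta)\Rightarrow G(T_\infty+2\log\zeta).$$
The subspaces $A_0,A_1$ need not meet, but Theorem 2 applies because $d_1\ge2$. The portmanteau theorem gives both bounds. At a fixed point of orthogonal intersection, $T_\infty\sim\chi^2_{d_1}-\chi^2_{d_0}$, which gives the equalities.

**The alternative is far.** If $\sqrt n\operatorname{dist}(\theta_n,\Theta_1)\to\infty$, then by (R2) the supremum of $\ell_n$ over $\Theta_1$ tends to $-\infty$ in probability. The value of $\ell_n$ at a posterior draw from $\Theta_0$ is tight, by (11), and its supremum over $\Theta_0$ is nonnegative. Hence $\mathrm{PLR}_{01}\to0$ and $T\to-\infty$ in probability. This completes the proof of the bounds. Exchanging the hypotheses in this paragraph proves the statement about power. ∎

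For the remark after Theorem 4, fix $\theta\in K\cap\Theta_1$. When $d_0\ge1$, a prior draw from $\Theta_0$ differs from $\theta$ almost surely. By (R2), its value of $\ell_n$ tends to $-\infty$ in probability. The value at a posterior draw from $\Theta_1$ is tight by (11), so $\mathrm{PLR}_1\to1$ in probability.
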